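# Understanding Masked Autoencoder Identifiability via Image Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. showed that, in a hierarchical latent variable model, a masked autoencoder (MAE) recovers the latent variables shared by the masked and visible pixels, up to a one-to-one map. We give a short, self-contained proof. Two images have the same shared variables exactly when the masked part of one and the visible part of the other form a possible image. A connectedness argument shows that the assumptions force the decoder to be injective, so the same test also decides when two images have the same encoding. The theorem follows. We also give a closed formula for the shared variables, which replaces the two graph searches of the original proof.

## 1. Introduction

Masked autoencoders [2] learn image representations by hiding some patches and predicting them from the rest. Kong et al. [1] describe what such a representation contains when images are generated by a hierarchy of latent variables. Their Theorem 1 associates a set $\mathbf c$ of latent variables with each mask. Their main result, Theorem 2, says that the encoder output $\hat{\mathbf c}$ is a one-to-one function of $\mathbf c$.

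The proof in [1] has two parts. The first builds a shared/private decomposition with two search algorithms and verifies it by a case analysis of paths in the graph. The second proves an auxiliary identifiability theorem. It differentiates the map between true and estimated latent variables and solves a linear system, once for each view in each direction.

In this work, we compare both $\mathbf c$ and $\hat{\mathbf c}$ with a property of the data. For two images $\mathbf x,\mathbf x'$ and a mask $m$, we show that

$$
\mathbf c=\mathbf c'
\iff
(\mathbf x_m,\mathbf x'_{m^c})\text{ is a possible image}
\iff
\hat{\mathbf c}=\hat{\mathbf c}'. \tag{1}
$$

The equivalence of the two outer statements is the theorem.

**Contributions.**

- We obtain the shared/private decomposition from a single induction on the graph.
- We prove the main theorem in two steps, without an auxiliary identifiability theorem. The only calculus used is the definition of the derivative.
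- We also give short proofs of the remaining claims of [1]: minimality, uniqueness, correctness of the algorithms, and the auxiliary theorem. The proof of (1) uses none of them.

## 2. Theoretical Understanding

### 2.1. A Hierarchical Data-generating Process

Consider a finite directed acyclic graph whose nodes are random vectors, divided into pixels $\mathbf X$ and latent variables $\mathbf Z$. We identify a set of nodes with the tuple of their values. A map is *invertible* if it is a continuous bijection, with continuous inverse, from the possible values of its input to the possible values of its output.

**Assumption 1** (Data-generating process). *Pixels have no children, and every node $v$ satisfies*

$$v=g_v(\mathrm{Pa}(v),\varepsilon_v)$$

*with $g_v$ invertible. The exogenous variables $\varepsilon_v$ are mutually independent and range over a product set. None is almost surely constant.*

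Let $\mathcal X$ be the set of images that this process can generate. For a set $U$ of nodes, put $\varepsilon_U=(\varepsilon_v)_{v\in U}$, and let $\mathrm{An}(U)$ consist of $U$ and all its ancestors.

### 2.2. Masked Autoencoders

A mask $m$ divides an image into a masked part $\mathbf x_m$ and a visible part $\mathbf x_{m^c}$. We fix an arbitrary mask throughout. The encoder computes $\hat{\mathbf c}=E(\mathbf x_{m^c})$. The decoder $D$ receives $\hat{\mathbf c}$ and an auxiliary variable $\hat{\mathbf s}_m$, and training minimizes $\mathbb E\|D(\hat{\mathbf c},\hat{\mathbf s}_m)-\mathbf x_m\|^2$. The following is Assumption 2 of [1], with the domains written out.

**Assumption 2** (MAE model). *The decoder is continuous on $P=\hat{\mathcal C}\times\hat{\mathcal S}_m$, and its Jacobian has full column rank almost everywhere. The encoder is the $\hat{\mathbf c}$-block of $\tilde g^{-1}$, for some invertible map $\tilde g$ on $\hat{\mathcal C}\times\hat{\mathcal S}_{m^c}$. The joint map*

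$$\hat g(\hat{\mathbf c},\hat{\mathbf s}_m,\hat{\mathbf s}_{m^c})=\big(D(\hat{\mathbf c},\hat{\mathbf s}_m),\ \tilde g(\hat{\mathbf c},\hat{\mathbf s}_{m^c})\big)$$

*is invertible from $\hat{\mathcal C}\times\hat{\mathcal S}_m\times\hat{\mathcal S}_{m^c}$ onto $\mathcal X$.*

We use "almost everywhere" only through its consequence "on a dense set". Thus a domain on which a Jacobian is taken may be an open set, the closure of one, or a smooth manifold.

### 2.3. Identifiability Theory

Put $A=\mathrm{An}(\mathbf x_m)$, $B=\mathrm{An}(\mathbf x_{m^c})$ and $K=A\cap B$. Since pixels have no children, $K\subseteq\mathbf Z$. Define

$$
\mathbf c=\{v\in K: v\text{ has no child in }K\},\qquad
\mathbf s_m=\varepsilon_{A\setminus B},\qquad
\mathbf s_{m^c}=\varepsilon_{B\setminus A}. \tag{2}
$$

In words, $\mathbf c$ consists of the lowest common ancestors of the two parts of the image.

**Theorem 1** (Locating the shared information). *Under Assumption 1, the three blocks in (2) range over a product set and satisfy the following conditions.*

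1. *$\mathbf x_m=g_1(\mathbf c,\mathbf s_m)$ and $\mathbf x_{m^c}=g_2(\mathbf c,\mathbf s_{m^c})$ for invertible maps $g_1,g_2$.*
2. *$\mathbf s_m$ is independent of $(\mathbf c,\mathbf s_{m^c})$.*
3. *Every $\mathbf c'\subseteq\mathbf Z$ that satisfies Conditions 1 and 2, with any private variables, contains $\mathbf c$. Hence $\mathbf c$ is the unique such set of least total dimension.*

*Given $\mathbf c$, no other set of exogenous variables can serve as $\mathbf s_m$. Algorithm 1 of [1] returns $(\mathbf c,\mathbf s_m)$, and the output of Algorithm 2 of [1] can replace $\mathbf s_{m^c}$ in Conditions 1 and 2.*

The proof is in Appendix A. We now state the main theorem, which is proved in Appendix B.

**Theorem 2** (Identifiability of $\mathbf c$). *Suppose that Assumptions 1 and 2 hold and that the range $\mathcal S$ of $\mathbf s_{m^c}$ is connected. Then there is a one-to-one map $h$ such that $E(\mathbf x_{m^c})=h(\mathbf c)$ for every image in $\mathcal X$.*

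**Assumption interpretation.** We have made explicit the conventions on which the proofs in [1] rely.

- Its identifiability proof works on product domains, with a change of latent coordinates that is smooth in both directions. Continuity is enough for us.
- That proof passes from a vanishing derivative to constancy, which requires connected private domains. Appendix C shows that Theorem 2 is false without connectedness, and also false without product domains.
- Its graph argument treats pixels as leaves and exogenous variables as independent. Its uniqueness claim needs non-constant noise, since otherwise a node could be exchanged for an exact copy. We use non-constancy only for minimality and uniqueness.

The statement in [1] also takes the latent dimensions as given and concerns a minimizer of the training loss. Theorem 2 holds for every model satisfying Assumption 2, so it includes that case. As in [1], Assumption 2 is a hypothesis on the trained model and is not derived from the loss.

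**Why does the encoder recover $\mathbf c$?** Plot the masked part on one axis and the visible part on the other. Then $\mathcal X$ is a union of rectangles, one for each value of $\mathbf c$, and no two rectangles share a row or a column. Assumption 2 appears to let the decoder be non-injective, but we show that it must be injective. The values of $\hat{\mathbf c}$ therefore label the same rectangles.

**Takeaway:** *The set of possible images already determines the shared variable, up to relabeling.*

## 3. Related Work

### 3.1. Theoretical Understanding of MAE

The model and the identifiability statements are due to Kong et al. [1]. Our contribution is the proof. Medina Moreira et al. [3] study statistical recovery by MAE under different assumptions on the data and the encoder. We know of no later proof of the main theorem of [1] under its own hypotheses.

### 3.2. Common Information

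The rectangle picture comes from Gács and Körner [4]. For discrete variables, their common part is the connected component of the bipartite support graph (see also [5]). Splicing is the familiar cut-and-paste property of rectangles in communication complexity [6]. Kleinman et al. [7] show that the shared factor is the Gács–Körner common part when the factors are independent and the views are invertible. Karakasis and Saad [8] survey the links between common information and identifiability.

Two other standard ideas appear in Appendix A. One is writing a node as a function of its ancestors' noise [9]. The other is that any variable making two views conditionally independent determines their common part.

### 3.3. Identifiability Guarantees for Nonlinear Latent-variable Models

Von Kügelgen et al. [10], Lyu et al. [11], Karakasis and Sidiropoulos [12], and Yao et al. [13] recover shared variables by making the encodings of different views agree. Benhamza et al. [14] assume injective mixing functions. In these settings the estimated shared variable can be computed from each view separately. Assumption 2 does not state this for the masked view, and Step 1 of our proof supplies it. Kong et al. [15] allow non-invertible views under a different hypothesis, a span condition on the Jacobians.

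## 4. Conclusion

The identifiability theorem for MAE rests on three elementary facts. A set of nodes is equivalent to the noise of its ancestors. The decoder has connected fibers, which together with its rank condition makes it injective. For two injective views on a product domain, sharing a latent value is the same as being spliceable.

## A. Proof for Theorem 1

**Conditions 1 and 2.** Write $a\cong b$ if each of $a,b$ is a continuous function of the other. This relation is preserved by concatenating tuples and by deleting repeated entries. Assumption 1 says that $v\cong(\mathrm{Pa}(v),\varepsilon_v)$, so induction along a topological order gives

$$U\cong\varepsilon_{\mathrm{An}(U)}\quad\text{for every set of nodes }U. \tag{3}$$

The set $K$ is closed under taking parents, and following children inside $K$ always ends in $\mathbf c$. Thus $\mathrm{An}(\mathbf c)=K$, and (3) gives

$$\mathbf c\cong\varepsilon_K,\qquad
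\mathbf x_m\cong\varepsilon_A\cong(\mathbf c,\mathbf s_m),\qquad
\mathbf x_{m^c}\cong\varepsilon_B\cong(\mathbf c,\mathbf s_{m^c}).$$

The three blocks depend on disjoint sets of exogenous variables, so they are mutually independent and range over a product set. This is all that Appendix B uses.

**Minimality and uniqueness.** By independence and non-constancy,

$$\varepsilon_v\text{ is almost surely a function of }\varepsilon_T\text{ only if }v\in T. \tag{4}$$

Let $(\mathbf c',\mathbf s',\mathbf s'')$ satisfy Conditions 1 and 2. Then $\mathbf c'$ is a function of $\mathbf x_m$ and also of $\mathbf x_{m^c}$, so (3) and (4) give $\mathrm{An}(\mathbf c')\subseteq K$.

Conversely, let $v\in K$. Then $\varepsilon_v$ is a function of $\mathbf x_m$ and also of $\mathbf x_{m^c}$. By Conditions 1 and 2, these two parts are independent given $\mathbf c'$. So $\varepsilon_v$ is independent of itself given $\mathbf c'$, which makes it almost surely a function of $\mathbf c'$. By (3) and (4), $v\in\mathrm{An}(\mathbf c')$.

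Hence $\mathrm{An}(\mathbf c')=K$, and each $v\in\mathbf c$ has a directed path within $K$ to a member of $\mathbf c'$. Since $v$ has no child in $K$, the path has length zero. Thus $\mathbf c\subseteq\mathbf c'$.

If $\varepsilon_T$ can serve as $\mathbf s_m$, then Condition 1 and (4) give $K\cup T=A$, and Condition 2 gives $K\cap T=\emptyset$. So $T=A\setminus B$.

**Agreement with the algorithms of [1].** Algorithm 1 walks upward from the masked pixels. At a node outside $B$, it records the exogenous variable and continues. At a node of $B$, it selects the node and stops. It then discards each selected node that has another selected node on a directed path to a visible pixel.

A directed path that starts outside $B$ stays outside $B$. The walk therefore passes through exactly $A\setminus B$, records $\mathbf s_m$, and selects the nodes of $K$ with a child in $A\setminus B$. Each member of $\mathbf c$ has a child in $A$ and no proper descendant in $K$, so it is selected and never discarded. Every other selected node is a proper ancestor of a member of $\mathbf c\subseteq B$, so it is discarded.

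Algorithm 2 walks upward from the visible pixels and stops at $\mathbf c$. It collects the exogenous variables along the way and the co-parents of the members of $\mathbf c$ that it meets. A directed path that starts outside $A$ avoids $\mathbf c$, so the output $\mathbf t$ contains $\varepsilon_{B\setminus A}$. All of $\mathbf t$ is a function of $\varepsilon_B$. Hence $(\mathbf c,\mathbf t)\cong\varepsilon_B$, which gives Conditions 1 and 2 with $\mathbf t$ in place of $\mathbf s_{m^c}$. ∎

## B. Identifiability Proof

### Proof of Theorem 2

**Step 1: the decoder is injective.** By Theorem 1, an image is specified by its masked part $y$ and a freely chosen value $s\in\mathcal S$ of $\mathbf s_{m^c}$. Apply $\hat g^{-1}$ to this image, and let $\pi(y,s)$ be the resulting decoder input $(\hat{\mathbf c},\hat{\mathbf s}_m)$. The map $\pi$ is continuous and onto $P$, and $D(\pi(y,s))=y$. Hence each fiber

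$$D^{-1}(y)=\pi(\{y\}\times\mathcal S)$$

is connected.

Suppose the Jacobian of $D$ has full column rank at $p$. By the definition of the derivative, $\|D(q)-D(p)\|\ge\kappa\|q-p\|$ for some $\kappa>0$ and all $q$ near $p$. So $p$ is isolated in its connected fiber, and that fiber is $\{p\}$. For a fixed $s_0\in\mathcal S$, it follows that

$$\pi(D(p),s_0)=p.$$

This holds on a dense set of $p$, and hence on all of $P$ by continuity. Thus $D$ is injective.

**Step 2: the splicing test.** Let $\mathbf x,\mathbf x'\in\mathcal X$ have shared variables $\mathbf c,\mathbf c'$, and consider the splice $(\mathbf x_m,\mathbf x'_{m^c})$. If $\mathbf c=\mathbf c'$, the triple $(\mathbf c,\mathbf s_m,\mathbf s'_{m^c})$ generates the splice. Conversely, suppose some triple generates it. The shared block of that triple equals $\mathbf c$ because $g_1$ is injective, and equals $\mathbf c'$ because $g_2$ is injective.

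This argument uses only that two injective views jointly map a product set onto $\mathcal X$. By Step 1, it applies equally to $(D,\tilde g)$. Therefore

$$\mathbf c=\mathbf c'\iff(\mathbf x_m,\mathbf x'_{m^c})\in\mathcal X\iff\hat{\mathbf c}=\hat{\mathbf c}'.$$

So $h:\mathbf c\mapsto\hat{\mathbf c}=E(\mathbf x_{m^c})$ is well defined and one-to-one. ∎

### The auxiliary theorem of [1]

Kong et al. derive Theorem 2 from a statement in which no individual view is assumed injective. We did not need it, but the idea of Step 1 proves it too.

**Theorem 3.** *Let $g(\mathbf c,\mathbf s_1,\mathbf s_2)=(g_1(\mathbf c,\mathbf s_1),g_2(\mathbf c,\mathbf s_2))$ be injective on $\mathcal C\times\mathcal S_1\times\mathcal S_2$. Suppose that $\mathcal S_1,\mathcal S_2$ are connected and that $g_1,g_2$ have Jacobians of full column rank almost everywhere. Let $\hat g$ be a second such model with the same range, and suppose that $H=\hat g^{-1}\circ g$ is a homeomorphism. Then $\hat{\mathbf c}=h(\mathbf c)$ for a bijection $h$.*

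The condition on $H$ is the form in which [1] uses the matching of distributions. There, $H$ is also taken to be smooth.

*Proof.* Let $\pi$ be the $(\hat{\mathbf c},\hat{\mathbf s}_1)$-block of $H$, and fix $s_0\in\mathcal S_2$. The set $\pi(\{(\mathbf c,\mathbf s_1)\}\times\mathcal S_2)$ is connected and lies in one fiber of $\hat g_1$. As in Step 1, it is a single point if it contains a full-rank point of $\hat g_1$. Since $H$ is a homeomorphism, the triples that $\pi$ sends to full-rank points are dense. Hence

$$\pi(\mathbf c,\mathbf s_1,\mathbf s_2)=\pi(\mathbf c,\mathbf s_1,s_0)$$

on a dense set, and so everywhere. Thus $\hat{\mathbf c}$ does not depend on $\mathbf s_2$.

We finish with the symmetries used in [1]. Exchanging the views removes the dependence on $\mathbf s_1$, so $\hat{\mathbf c}=h(\mathbf c)$. Exchanging the models gives the inverse of $h$. ∎

## C. Necessity of the Domain Conventions

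In both examples, one latent node $c$ has two children, a masked pixel $\mathbf x_1=(c,s_1)$ and a visible pixel $\mathbf x_2=(c,s_2)$. The estimated blocks have the correct dimensions, and only the named hypothesis of Theorem 2 fails.

**Connectedness.** Let $c,s_1\in(0,1)$ and $s_2\in(0,1)\cup(2,3)$. Put

$$\hat c=c+\lfloor s_2\rfloor,\qquad \hat s_1=s_1,\qquad \hat s_2=s_2-\lfloor s_2\rfloor.$$

This is a diffeomorphism between product domains, and so is $(c,s_2)\mapsto(\hat c,\hat s_2)$. The decoder $D(\hat c,\hat s_1)=(\hat c-\lfloor\hat c\rfloor,\hat s_1)$ has identity Jacobian. However, $\hat c$ is not a function of $c$.

**Product domains.** Let $c\in\mathbb C=\mathbb R^2$ and $s_1,s_2\in(0,1)$. Put

$$\hat c=e^c,\qquad \hat s_i=s_i+\operatorname{Im}c.$$

Then $\hat c$ determines $c$ up to an integer multiple of $2\pi\mathrm i$, and $\hat s_i$ confines $\operatorname{Im}c$ to an interval of length one. So each map $(c,s_i)\mapsto(\hat c,\hat s_i)$ is a diffeomorphism onto an open set, as is the joint map. The range of the joint map is not a product, and $\hat c$ does not determine $c$.
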